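# Deriving the scaling exponent γ/(2β) as the efficient minimax rate of filter languages, under LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Cagnetta, Raventós, Ganguli and Wyart predict that the excess loss of a language model trained on $P$ tokens decays as $P^{-\gamma/(2\beta)}$. Here $\gamma$ and $\beta$ are the decay exponents of conditional entropy and of pair correlations. They leave open whether a better learner could exceed this exponent.

We study that question for *filter languages*, a family of stationary sources with a lookup-table rule at every scale, in a range of exponents that contains their measurements. A gradient-based learner attains $\gamma/(2\beta)$ on every language in the family. If learning parity with noise (LPN) is hard, the family contains a language on which no polynomial-time learner does better. With unlimited computation, the optimal worst-case exponent is instead $\gamma/(1+\gamma)$, which is strictly larger.

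We also give a criterion for individual filter languages, in terms of their multi-point correlations. On one side, which includes random rules, low-degree polynomials cannot estimate the hidden parameters beyond the range of detectable pair correlations. On the other side, an efficient learner beats $\gamma/(2\beta)$.

## 1 Introduction

How much text does it take to learn a language, and does the answer depend on the learner? The test loss of language models falls as a power of the dataset size [1, 2], with an exponent that changes little between architectures. If this exponent reflects the information in the corpus, no algorithm will improve it. If it reflects the cost of extracting that information, it is a fact about computation.

Cagnetta et al. [3] recently related the exponent to two statistics of text. Suppose the next-token entropy given $n$ tokens approaches its limit as $n^{-\gamma}$, and pair correlations at lag $n$ decay as $n^{-\beta}$. With $P$ tokens, these correlations exceed sampling noise up to the *prediction time horizon* $n^*(P)\asymp P^{1/(2\beta)}$. A model that learns everything inside the horizon and nothing outside it has excess loss $P^{-\gamma/(2\beta)}$. This matches their transformers on TinyStories and WikiText. They close by asking whether it is a fundamental limit, or whether a superior universality class of learners exists.

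Both halves of their mechanism are assumptions, and their measurements make both surprising. On TinyStories, the squared pair correlations beyond lag $n$ sum to $n^{1-2\beta}\approx n^{-0.76}$. The entropy still to be gained is much larger, about $n^{-0.33}$. Why should so small a part of the signal decide when the rest is learned?

In this work, we give a setting where the reason is provably computational: pair correlations reveal the parameters of high-order rules that are otherwise intractable to find. For filter languages with $0<\gamma<1$ and $1+\gamma<2\beta\le2+\gamma$, we obtain the following worst-case excess losses.

| Learner | Worst-case excess loss | Hardness assumption |
|---|---|---|
| Linear in polynomially many fixed features of the content bits | at least of order $(\log P)^{-\gamma}$ | none |
| Best polynomial-time learner | $P^{-\gamma/(2\beta)+o(1)}$ | LPN, for the lower bound |
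| Best unrestricted learner | $P^{-\gamma/(1+\gamma)+o(1)}$ | none |

One language witnesses all three lower bounds. The middle row covers every architecture, optimizer and number of epochs that fits in polynomial time. Sections 4 and 5 turn from the worst case to individual languages.

### 1.1 Additional related works

**Correlation horizons.** The horizon mechanism originates in work on hierarchical grammars [4]. In those grammars, under balance and separation conditions, predicting learned latents needs far less data than resolving token correlations [5]. Szpankowski and Vaccaro [6] derive a related detectable range from an estimation floor. These works do not bound the loss of all efficient learners.

**Data versus computation.** The idea of a slowly leaked secret that separates efficient from unrestricted learning is due to Decatur, Goldreich and Ron [7]; see also [8, 9]. Parities accompanied by a weak linear signal separate neural networks from kernels [10, 11]. Sequence models are known to be hard to learn in the worst case [12, 13]. We use these ideas inside one stationary source with prescribed $\beta$ and $\gamma$, where training examples overlap and infinitely many scales are present.

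**Single-index models.** Each scale of a filter language is a single-index model. Sample thresholds for such models, with independent inputs and low-degree bounds for detection, appear in [14, 15]. We use the estimation method of Schramm and Wein [16], applied to overlapping Boolean inputs and tables that change with the dimension. The learner of Section 5 uses the idea of tensor power iteration with side information [17].

## 2 Notation and setup

Throughout, $0<\gamma<1$ and $1+\gamma<2\beta\le2+\gamma$. The measured pairs $(\beta,\gamma)=(0.88,0.325)$ and $(0.94,0.265)$ of [3] lie in this range. The symbols $\lesssim$ and $\asymp$ hide constants, and $w_S=\prod_{l\in S}w_l$.

**Filter languages.** A token $X_t=(x_t,y_t)\in\{\pm1\}^2$ has a *content* bit and a *response* bit. The content bits are independent and uniform. Scale $j\ge0$ consists of the $n_j=2^j$ lags $I_j=\{n_j,\dots,2n_j-1\}$. Given the content, the responses are independent with means

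$$f_t=\sum_{j\ge0}\phi_j\big(u_j(t)\big),\qquad u_j(t)=\sum_{l\in I_j}w_l\,x_{t-l}.$$

The *template* $w$ consists of independent uniform signs, drawn once and hidden from the learner. The *tables* $\phi_j$ are fixed and centered: $\mathbb E\phi_j(u_j(t))=0$. Given $w$, the source is stationary. By symmetry,

$$\phi_j(u_j(t))=\sum_{\emptyset\ne S\subset I_j}c_{j,|S|}\,w_S\,x_{t-S},\qquad x_{t-S}=\prod_{l\in S}x_{t-l}.$$

Thus $c_{j,|S|}w_S$ is the correlation of $y_t$ with $x_{t-S}$.

Let $a_j=\frac18(1-2^{-\gamma/2})\,n_j^{-\gamma/2}$. The family $\mathcal F(\beta,\gamma)$ is defined by three conditions.

- **(A)** $|\phi_j|\le4a_j$, so that $|f_t|\le1/2$.
- **(B)** $|c_{j,1}|=n_j^{-\beta+o(1)}$, and $c_{j,1}\neq0$ unless $\phi_j\equiv0$.
- **(C)** There are sign-valued tables $\chi_j$ with $\max_u|\phi_j(u)/a_j-\chi_j(u)|\to0$. For large $j$, flipping one content bit of the window changes $\chi_j(u_j(t))$ with probability bounded away from zero.

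Condition (C) only serves to ensure that the entropy decays no faster than $n^{-\gamma}$. None of our learners needs it.

**Statistics and loss.** For a given template, $H_n$ is the entropy of a token given the previous $n$ tokens. The matrix $C(n)$ is the covariance of one-hot tokens at lag $n$. The limit $H_\infty$ does not depend on $w$.

A learner receives $\lfloor P/T\rfloor$ independent sequences of length $T\le P$. It then predicts each token of an independent test sequence of length $T$ from the training set and the test prefix. Its loss $\mathcal L(P,T)$ is the cross-entropy averaged over positions, data and template. A learner is *efficient* if it is computed by randomized circuits of size polynomial in $P$.

Let $g_t$ be the predicted mean of $y_t$. Pinsker's inequality and the $\chi^2$ bound on relative entropy give

$$\tfrac12\,\mathbb E(g_t-f_t)^2\;\le\;\mathcal L-H_\infty\;\le\;\tfrac43\,\mathbb E(g_t-f_t)^2. \tag{1}$$

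The upper bound requires that $|g_t|\le1/2$ and that $x_t$ is predicted as an independent fair bit.

**The LPN assumption** [18]. A sample is $(\xi,\langle\xi,s\rangle+e \bmod 2)$. The secret $s\in\{0,1\}^d$ is uniform and shared by all samples, $\xi$ is uniform, and $e$ is Bernoulli$(\nu)$. We assume that for some constant $\nu\in(0,1/2)$, no polynomial-size circuit family distinguishes polynomially many samples from uniform bits with constant advantage for infinitely many $d$.

## 3 Theory: the data-limited exponent as a computational threshold

Proofs are in the appendices. Here we state the results and explain the mechanism.

**Language statistics.** Filter languages have the two power laws postulated in [3].

**Proposition 1.** *Every language in $\mathcal F(\beta,\gamma)$ has $H_n-H_\infty\asymp n^{-\gamma}$ for every template, and $(\mathbb E_w\|C(n)\|_{\rm op}^2)^{1/2}=n^{-\beta+o(1)}$.*

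**Learning within the horizon.** Our learner trains a causal convolution followed by lookup tables, one layer at a time. It sets the convolution weights to the signs of empirical pair correlations, which are the negative gradients of a linear predictor at zero. It then fits the tables by online gradient descent, continuing along the test prefix.

**Theorem 2.** *There is an efficient learner, depending only on $\gamma$, such that for every language in $\mathcal F(\beta,\gamma)$ and every $T\le P/\log^3P$,*

$$\mathcal L(P,T)-H_\infty\lesssim T^{-\gamma}+P^{-\gamma/(2\beta)+o(1)}.$$

**A barrier at the horizon.** Let $\chi(h)=1$ for $h\equiv0,1\pmod 4$ and $\chi(h)=-1$ otherwise. Let $\operatorname{clip}_r$ denote truncation to $[-r,r]$. The *parity language* has $\phi_j=0$ for finitely many initial scales and otherwise, with $n=n_j$,

$$\phi_j(u)=a_j\Big[\chi\big(\tfrac{n-u}2\big)-\mathbb E\chi+n^{\gamma/2-\beta}\operatorname{clip}_{\sqrt n}(u)\Big]. \tag{2}$$

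It belongs to $\mathcal F(\beta,\gamma)$, as Appendix A shows.

**Theorem 3.** *Assume LPN. On the parity language, for every efficient learner, every $T=T(P)\le P$ and every $\epsilon>0$,*

$$\mathcal L(P,T)-H_\infty\gtrsim T^{-\gamma}+P^{-\gamma/(2\beta)-\epsilon}.$$

*This holds even if the learner knows all the tables.*

The reduction hides an LPN secret in a few template entries just past the horizon. LPN supplies independent examples, while consecutive windows of text share almost all their tokens. We reconcile the two by placing the secret on lags with distinct pairwise differences. Any two windows then share at most one bit that is read by the secret in both.

**Other universality classes.** The barrier is not informational, and reaching it requires learned features.

**Theorem 4.**

*(a) An unrestricted learner achieves $\mathcal L-H_\infty\lesssim T^{-\gamma}+P^{-\gamma/(1+\gamma)}\sqrt{\log P}$ on all of $\mathcal F(\beta,\gamma)$, for $T\le P/\log^3P$.*

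*(b) On the parity language, every learner has $\mathcal L-H_\infty\gtrsim T^{-\gamma}+P^{-\gamma/(1+\gamma)}$.*

*(c) Suppose training selects each $g_t$ from a linear space of functions of the content bits. Suppose this space has dimension $P^{O(1)}$ and is independent of $w$ and of the test sequence. Then on the parity language, $\mathcal L-H_\infty\gtrsim(\log P)^{-\gamma}$.*

Part (c) includes kernel ridge regression on the content bits. The learner in (a) is a mixture of exponentially many efficient predictors. If $\mathsf P=\mathsf{NP}$, approximate counting [19] evaluates it in polynomial time. So Theorem 3 needs some hardness assumption.

**Collapse of the learning curves.** On the parity language, for $T\le P/\log^3P$, the optimal losses take the form

$$\mathcal L-H_\infty=P^{o(1)}\,T^{-\gamma}\,\ell(P/T^{z}),\qquad \ell(r)=1+r^{-\gamma/z}.$$

Here $z=2\beta$ for efficient learners, under LPN, and $z=1+\gamma$ for unrestricted ones. The first is the collapse predicted in [3], expressed in terms of the context length.

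## 4 Verification on random languages

The parity language was designed to be hard. We now show that the same horizon appears, for a restricted model of computation, in languages with no such design.

Let $W_{j,k}=\binom{n_j}kc_{j,k}^2$ be the total squared correlation between a response and products of $k$ content bits at scale $j$. Then $W_{j,1}=n_j^{1-2\beta+o(1)}$. Call a language **flat** if, for every fixed $k\ge1$,

$$W_{j,k}+W_{j,n_j-k}\le n_j^{1-2\beta+o(1)}.$$

The second term appears because multiplying by the parity of the window exchanges orders $k$ and $n_j-k$.

**Proposition 5.** *Let $\phi_j=a_j(\chi_j-\mathbb E\chi_j(u_j))$, where all entries of all $\chi_j$ are independent uniform signs. Almost surely, after finitely many tables are set to zero, this is a flat language in $\mathcal F(\frac34+\frac\gamma2,\gamma)$.*

In this ensemble the pair correlations are just fluctuations of the random rules.

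**Theorem 6.** *Fix a flat language in $\mathcal F(\beta,\gamma)$ and $\epsilon\in(0,1)$. Let $n=n_j$ be large, $P\le n^{2\beta-\epsilon}$, and $A\subset I_j$ with $|A|\in\{1,2\}$. Let $g$ be a polynomial of degree at most $n^{\epsilon/100}$ in the training responses, whose coefficients are arbitrary functions of the content bits. Then*

$$|\mathbb E[g\,w_A]|\le n^{-\epsilon/4}\,(\mathbb Eg^2)^{1/2}.$$

No hardness assumption is used. The exponent is sharp: when $P\ge n^{2\beta+\epsilon}$ and $T\ge4n$, the pair statistics behind Theorem 2 estimate the template, and they have degree one.

The template is the relevant target for prediction from content bits. On a random language, swapping the bits at lags $l,l'\in I_j$ leaves $f_t$ unchanged if $w_l=w_{l'}$. Otherwise it changes $f_t$ by order $a_j$ in root mean square. So any efficiently computable function of the content with squared error $o(a_j^2)$ reveals every product $w_lw_{l'}$.

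## 5 Improvement beyond the prediction time horizon

When flatness fails by a power of the scale, pair correlations that are individually below the noise can be pooled. They give a weak estimate of the template, which a higher-order correlation then amplifies.

**Theorem 7.** *Fix a language in $\mathcal F(\beta,\gamma)$, $k\ge1$ and $\epsilon>0$. Suppose that $W_{j,k}\ge n_j^{1-2\beta+\epsilon}$ for all large $j$, or that $W_{j,n_j-k}$ satisfies this bound for all large $j$. For every $0<\delta<\min\{\gamma,\frac12,\frac{\epsilon}{2k-1}\}$, an efficient learner achieves, for $T\le P/\log^3P$,*

$$\mathcal L(P,T)-H_\infty\lesssim T^{-\gamma}+P^{-\gamma/(2\beta-\delta)+o(1)}.$$

Such languages exist for every $(\beta,\gamma)$ in our range. Adding the centered version of $a_j\cos(u/\sqrt{n_j})/j$ to (2), for large $j$, preserves (A)–(C) and gives $W_{j,2}\asymp a_j^2/j^2$. Under LPN, therefore, two languages with the same $\beta$ and $\gamma$ can have different efficient exponents.

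Theorems 6 and 7 together cover every filter language whose weights $W_{j,k}$ and $W_{j,n_j-k}$ have well-defined decay exponents.

## 6 Conclusions

For filter languages, and under LPN, $\gamma/(2\beta)$ is exactly the exponent that an efficient learner can guarantee. It is not a limit of the data. This offers an explanation of why different architectures could share an exponent that is statistically suboptimal.

It also suggests a measurement on text: compare the total weight of higher-order correlations with that of pair correlations, scale by scale. Two numerical coincidences motivate such a test, although neither is evidence for our model.

- The random-rule relation $\beta=\frac34+\frac\gamma2$ gives $0.91$ and $0.88$, against the measured $0.88\pm0.06$ and $0.94\pm0.16$.
- The unrestricted collapse corresponds to an apparent $\beta=(1+\gamma)/2=0.66$ on TinyStories. The LLaMA curves in [3] collapse best for $\beta\in[0.6,0.7]$.

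## Limitations

The theorems concern filter languages, whose content bits are independent and whose scales contribute additively. They do not determine the optimal exponent of natural language. Theorem 3 is conditional and concerns one language for each $(\beta,\gamma)$. Theorem 6 covers all flat languages, but it bounds template estimation by polynomials. It does not prove a loss bound for all efficient learners on random languages, which remains open.

## Appendix A. Statistics of filter languages

**Entropy decay (Proposition 1).** Predicting with the fully visible scales and using (1) gives $H_n-H_\infty\lesssim\sum_{2n_j>n}a_j^2\lesssim n^{-\gamma}$.

For the converse, we must check that responses in the context do not reveal the missing content. Choose $j$ with $4n\le n_j<8n$, and put $z_t=x_{t-n_j}$ for $1\le t\le n$. Let $\mathcal O$ consist of all other content bits and the responses $y_s$ with $-n<s\le n$.

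The bits $z$ affect these responses only through scales larger than $n$, whose total amplitude is $O(n^{-\gamma/2})$. Comparing with the law that omits those scales gives

$$\sum_{t=1}^n I(z_t;\mathcal O,z_{<t})=I(z;\mathcal O)\lesssim n^{1-\gamma}.$$

So for some $t$, the bit $z_t$ is within total variation $o(1)$ of being independent of $\mathcal O'=(\mathcal O,z_{<t})$. The variable $\mathcal O'$ contains the $n$ tokens before $t$ and every bit of the scale-$j$ window except $z_t$. By (C), any guess of $\chi_j(u_j(t))$ from $\mathcal O'$ errs with probability bounded below.

Moreover, $\mathcal O'$ determines all terms of $f_t$ except those of scales $j-1$ and $j$. These sum to $\pm a_{j-1}\pm a_j+o(a_j)$, and the four values are separated by order $a_j$. An estimate of $f_t$ to within a small multiple of $a_j$ would therefore reveal $\chi_j(u_j(t))$. Hence every estimate has mean squared error $\gtrsim a_j^2$, and Pinsker's inequality gives $H_n-H_\infty\gtrsim n^{-\gamma}$.

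**Correlation decay (Proposition 1).** Express $C(n)$ in the basis $1,x,y,xy$. Entries involving the later content bit vanish. Writing $f_t=\sum_S\hat f(S)x_{t-S}$, the three remaining entries are constant multiples of

$$\hat f(\{n\}),\qquad \sum_S\hat f(S)\hat f(S+n),\qquad \sum_S\hat f(S)\hat f\big((S+n)\cup\{n\}\big).$$

The first has modulus $n^{-\beta+o(1)}$. In each sum, distinct $S$ give distinct monomials in $w$, because $S\mapsto S\triangle(S+n)$ is injective. Each mean square is therefore at most $\max\hat f(S')^2$, over the second arguments $S'$ of nonzero terms.

Such an $S'$ lies in a scale $I_j$ with $2n_j>n$. For large $n$ it has $|S'|\le n_j-2$, since $S$ lies in a lower scale or is displaced by $n$ within the same one. Thus

$$\hat f(S')^2\le\max\Big\{c_{j,1}^2,\;16a_j^2\Big/\tbinom{n_j}2\Big\}\le n^{-2\beta+o(1)},$$

where we used $2\beta\le2+\gamma$. ∎

**The parity language.** Write $x_l$ for the bit at lag $l$, and $h=(n-u)/2$. Then

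$$\chi(h)=\operatorname{Re}[(1-\mathrm i)\mathrm i^h],\qquad \mathrm i^h=\prod_{l\in I_j}\Big(\frac{1+\mathrm i}2+\frac{1-\mathrm i}2\,w_lx_l\Big).$$

So every coefficient of $\chi$ is at most $2^{(1-n)/2}$ in modulus. Flipping one bit changes $\chi$ with probability $1/2$.

The clipped term of (2) has amplitude $O(n^{1/2-\beta})=o(a_j)$. Its first-order coefficient is $a_jn^{\gamma/2-\beta}\,\mathbb E[u\operatorname{clip}_{\sqrt n}(u)]/n\asymp n^{-\beta}$. This proves (A)–(C), and also flatness.

**Random tables (Proposition 5).** Let $\pi$ be the law of $u_j$, so $\max\pi\le n^{-1/2}$. Let $p_k(u)$ be the $k$-th elementary symmetric polynomial of the signs $w_lx_l$, normalized in $L^2(\pi)$. Then, for $k\ge1$,

$$W_{j,k}=a_j^2\Big(\sum_u\chi_j(u)\pi(u)p_k(u)\Big)^2,$$

which has mean at most $a_j^2n^{-1/2}$. By Markov's inequality and Borel–Cantelli, $W_{j,k}+W_{j,n-k}\le j^2a_j^2n^{-1/2}$ eventually, for each fixed $k$.

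For $k=1$, the sum has order $\sqrt n$ terms of size at least of order $n^{-1/2}$. By the Littlewood–Offord inequality, its modulus is below $j^{-2}n^{-1/4}$ with probability $O(j^{-2}+n^{-1/4})$. This is summable in $j$, so $c_{j,1}^2=n^{-3/2-\gamma+o(1)}$. This proves (B) and flatness.

The mean of $\chi_j$ and its probability of changing under a bit flip have expectations $0$ and $1/2$, and variances $O(n^{-1/2})$. Borel–Cantelli gives (C), and (A) is immediate. ∎

## Appendix B. Sampling noise in overlapping windows

Fix a scale $I=I_j$ with $n=n_j\le P$, and let $L=\lceil\log^2P\rceil$. For a function $\psi$ of this window, let $Z[\psi]=M^{-1}\sum_ty_t\psi_t$ be an average over $M$ distinct training positions.

Let $e_k$ denote the elementary symmetric polynomial. For fixed $k$, $l\in I$ and $v\in\{\pm1\}^I$, define

$$\psi^{l,v}=\tbinom{n-1}{k-1}^{-1/2}\,x_l\;e_{k-1}\big((v_ix_i)_{i\ne l}\big).$$

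This has norm one. For $k=1$, $Z[\psi^{l,v}]=Z[x_l]$ is the empirical pair correlation.

Two windows offset by $1\le q<n$ cover three regions, of lengths $q$, $n-q$ and $q$. Color each position by its region and by the values of $w$ and $v$ that it receives from each window. Call $(w,v)$ *spread* if, for every $q$, each nonempty color class has at least $\min(q,n-q)/L$ members.

Regions shorter than $L$ satisfy this automatically. Call $w$ *regular* if, in every longer region, each possible $w$-pattern occupies at least $1/16$ of the positions. In any set of positions of a region, at least half involve disjoint lags. Chernoff's bound therefore gives two facts.

- The template is regular except with probability $O(Pe^{-cL})$. In that case $(w,\mathbf 1)$ is spread.
- If $w$ is regular and $v$ has independent entries with means in $[-\frac12,\frac12]$, then $(w,v)$ is spread except with probability $O(Pe^{-cL})$.

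**Lemma 8.** *Condition on $w$ and $v$.*

*(a) $\operatorname{Var}Z[u_j/n]\lesssim n^{-\gamma}/M$.*

*(b) If $(w,v)$ is spread, then $\operatorname{Var}Z[\psi^{l,v}]\lesssim_k\log^3P/M$. For $n>k$, the same holds for $x_I\psi^{l,v}$.*

*Proof.* We split $\sum_ty_t\psi_t$ into parts and add their standard deviations. The terms $(y_t-f_t)\psi_t$ are uncorrelated and contribute variance at most $M\|\psi\|_2^2$.

*Other scales.* Let $F$ be a sum of scales lying entirely above $j$ or entirely below it. Expand $\sum_tF_t\psi_t$ into terms $x_{t-S}x_{t-U}$, with $U\subset I$. Since $\psi$ is homogeneous, a monomial determines which of its variables come from $U$: they are the $|U|$ latest or the $|U|$ earliest. Two terms thus coincide only when both $S$ and $U$ are translated. If at most $R$ terms coincide, Cauchy–Schwarz bounds the variance by $RM\|F\|_2^2\|\psi\|_2^2$.

In (b), $U$ contains $l$ or has size $n-k$, so $R\le k+1$. In (a), take one scale $i$ at a time, with $R\le\min(n,n_i)$, and use $\sum_ia_i\min(n,n_i)^{1/2}\lesssim n^{(1-\gamma)/2}$.

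*Scale $j$.* Terms at distance at least $n$ are independent. This bounds the variance by $O(Mna_j^2\|\psi\|_2^2)$ and proves (a), where $\|\psi\|_2^2=1/n$.

For (b), put $z_i=v_ix_i$ and use $e_{k-1}((z_i)_{i\ne l})=\sum_{r=0}^{k-1}(-z_l)^re_{k-1-r}(z)$. This writes $\psi=x_lG_0+G_1$, with $G_0$ and $G_1$ symmetric in $z$. We have $\|G_1\|_2\lesssim n^{-1/2}$, and $\|G_0\|_4\lesssim1$ by hypercontractivity. Multiplication by $x_I$ preserves these properties. The preceding bound handles $G_1$.

For the other part, the covariance at offset $q$ is at most $\mathbb E[G\,x_{t-l}x_{t+q-l}]$, where $G=(\phi_jG_0)_t(\phi_jG_0)_{t+q}$. The function $G$ has bounded $L^2$ norm and is invariant under permutations within color classes. The orbit of the pair $\{t-l,t+q-l\}$ has size at least $(\min(q,n-q)/2L)^2$. By Bessel's inequality, the covariance is $O(L/\min(q,n-q))$. Summing over $q$ proves (b). ∎

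## Appendix C. Upper bounds on the autoregressive loss

**Fitting the tables.** Let $\bar n=P^{1/(1+\gamma)}$.

**Lemma 9.** *Let $n^*\le\bar n$. Suppose an estimate $\hat w$, computed from the first half of the sequences, equals $\pm w$ on every nonzero scale with $n_j\le\min(n^*,T/4)$, with probability at least $1-1/P$. Then polynomial additional time suffices to achieve*

$$\mathcal L-H_\infty\lesssim T^{-\gamma}+(n^*)^{-\gamma}+\bar n^{-\gamma}\sqrt{\log P}.$$

*Proof.* Predict $g_t=\sum_j\theta_j(\hat u_j(t))$, where $\hat u_j$ uses $\hat w$ and the sum is over visible scales with $n_j\le\bar n$. Constrain the table entries by $|\theta_j(u)|\le4a_j$. This box has squared diameter $O(\bar n^{1-\gamma})$. On it, the log loss is convex, with squared gradient norm $O(\log P)$.

Run projected online gradient descent through the second half of the sequences. Over $N$ steps, its regret is at most $\sqrt N$ times the diameter times the gradient bound, for any data [20]. The regret per token is thus $O(\sqrt{\bar n^{1-\gamma}\log P/P})=O(\bar n^{-\gamma}\sqrt{\log P})$.

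Compare with the true tables on the scales in the hypothesis, reflected where $\hat w=-w$, and with zero elsewhere. By (1), this comparator has excess loss $O(\min(t,n^*)^{-\gamma})$ at position $t$. Its average over $t\le T$ is $O(T^{-\gamma}+(n^*)^{-\gamma})$. Failure of recovery adds $O(1/P)$.

Finally, stop training just before a uniformly random sequence of the second half, and process the test sequence in its place. The expected test loss equals the expected average online loss. ∎

**Proof of Theorem 2.** Split the first half of the sequences into $L$ batches. When $4n_j\le T$, each batch has $M\gtrsim P/L$ positions at which scale $j$ is visible. The statistic $Z[x_l]$ has mean $c_{j,1}w_l$.

Fix $\epsilon>0$, and suppose $w$ is regular at all scales up to $P$. By (B), Lemma 8(b) and Chebyshev's inequality, the sign of $Z[x_l]$ is $\operatorname{sign}(c_{j,1})w_l$ with probability at least $0.9$. This holds for all nonzero scales with $n_j\le P^{1/(2\beta)-\epsilon}$, once $P$ is large.

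A majority vote over batches recovers all these signs, except with probability $P^{O(1)}e^{-cL}$. Apply Lemma 9. The learner does not depend on $\epsilon$, so the claim follows. ∎

**Proof of Theorem 4(a).** Run the online procedure of Lemma 9 for each of the at most $2^{2\bar n}$ templates on scales up to $\bar n$. Predict with their Bayesian mixture under a uniform prior. Its cumulative log loss exceeds that of the true template's run by at most $2\bar n\log2$, which is $O(\bar n^{-\gamma})$ per token. The random stopping argument applies unchanged. ∎

**Proof of Theorem 7.** Scales below $P^{1/(4\beta)}$ are recovered as in Theorem 2. Consider a visible scale with $P^{1/(4\beta)}\le n\le M^{1/(2\beta-\delta)}$ and a regular template. Choose $\delta'$ with $\delta<\delta'<\min\{\gamma,\frac12,\frac\epsilon{2k-1}\}$, and set $\tau=n^{-\beta+\delta'}$.

From one batch, draw independent signs $v_l$ with means $\operatorname{clip}_{1/2}(Z[x_l]/\tau)$. We claim that, with probability $1-o(1)$,

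$$m:=\frac1n\sum_lv_lw_l=(1+o(1))\frac{c_{j,1}}\tau,\qquad\text{so that}\quad |m|=n^{-\delta'+o(1)}.$$

Without clipping or rounding, $m$ would be $Z[u_j/n]/\tau$, whose mean is $c_{j,1}/\tau$. Each of the three errors is smaller by a power of $n$.

- By Lemma 8(a), $\operatorname{Var}Z[u_j/n]\lesssim n^{-2\beta+\delta-\gamma}$, and $\delta<\gamma$.
- Since $|\operatorname{clip}_{1/2}(z)-z|\le z^2$, Lemma 8(b) bounds the mean absolute clipping error by $n^{\delta-2\delta'+o(1)}$.
- Rounding has standard deviation at most $n^{-1/2}$.

The pair $(w,v)$ is also spread with probability $1-o(1)$.

On a second batch, $Z[\psi^{l,v}]$ has mean

$$c_{j,k}\,w_l\,\tbinom{n-1}{k-1}^{-1/2}\,e_{k-1}\big((v_iw_i)_{i\ne l}\big).$$

As $|nm|\gg\sqrt n$, Newton's identities give $e_{k-1}=(1+o(1))(nm)^{k-1}/(k-1)!$. The squared mean is therefore of order

$$W_{j,k}\,m^{2k-2}/n\ge n^{-2\beta+\epsilon-(2k-2)\delta'-o(1)}.$$

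The variance is at most $n^{-2\beta+\delta+o(1)}$, which is smaller by a power of $n$. So with probability $1-o(1)$, the statistic has sign $\operatorname{sign}(c_{j,k}c_{j,1}^{k-1})\,w_l$.

Take a majority over disjoint pairs of batches and apply Lemma 9. Its condition $n^*\le\bar n$ holds because (A) forces $\epsilon\le2\beta-1-\gamma$.

Under the hypothesis on $W_{j,n-k}$, use $x_I\psi^{l,v}$ instead. This replaces $c_{j,k}$ by $c_{j,n-k}w_I$ and changes nothing else. ∎

## Appendix D. Lower bounds on the autoregressive loss

The terms $T^{-\gamma}$ follow from Proposition 1, since $\mathcal L\ge\mathbb E_wH_T$. For the remaining terms we use two observations about the parity language at a large scale $j$. Write $\chi_t=\chi((n_j-u_j(t))/2)$.

**Small loss reveals the rule.** Let $f_t^\circ$ be within $a_j/4$ of $f_t-\phi_j(u_j(t))$, and put $\hat\chi_t=\operatorname{sign}(g_t-f_t^\circ)$. If $\hat\chi_t\ne\chi_t$, then $|g_t-f_t|\ge a_j/2$. By (1), at a uniformly random test position,

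$$\mathcal L-H_\infty\le a_j^2/800\quad\Longrightarrow\quad\Pr[\hat\chi_t\ne\chi_t]\le0.01. \tag{3}$$

**The rule contains a parity.** Fix $G\subset I_j$. Encode the template on $G$ as $(-1)^s$ and the content at these lags as $(-1)^{\xi_t}$. The number of disagreements between them is $|\xi_t|+|s|-2\langle\xi_t,s\rangle$. If $h_t$ counts disagreements on $I_j\setminus G$, then

$$\chi_t=\sigma_t\,(-1)^{\langle\xi_t,s\rangle},\qquad\sigma_t=\chi(h_t+|\xi_t|+|s|). \tag{4}$$

The sign $\sigma_t$ depends on $s$ only through $|s|\bmod4$.

**Proof of Theorem 3.** Suppose an efficient learner has excess loss at most $P^{-\gamma/(2\beta)-\epsilon}$ for infinitely many $P$. We may take $\epsilon$ small. Choose $n=n_j\asymp P^{1/(2\beta)+\epsilon}$. Since $\gamma<1$, (3) applies.

Choose $\zeta>0$ so small that $d=\lfloor P^\zeta\rfloor$ satisfies

$$d^3\le n,\qquad d^2a_j\le P^{-\zeta},\qquad Pd^2n^{-2\beta}\to0.$$

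Pick a set $G\subset I_j$ of $d$ lags with distinct pairwise differences. A greedy choice works because $d^3\le n$. The LPN secret $s$ will be the template on $G$. For now, suppose we know $|s|\bmod4$.

We simulate the training set and a test prefix ending just before a uniform position $t^*$.

1. Discard scales above $P^{4/\gamma}$, which changes $f_t$ by $O(P^{-2})$. Draw the remaining template outside $G$.
2. Declare each position *active* independently with probability $p=a_j/(1-2\nu)$.
3. Visit the active positions in order, and then $t^*$. At position $t$, draw LPN samples $(\xi,b)$ until $\xi$ agrees with the content already assigned on $t-G$. Assign the rest of $t-G$ from $\xi$, and keep $b_t=b$.
4. Fill in all other content bits uniformly.
5. At active positions set $y_t=\sigma_t(-1)^{b_t}$. Elsewhere draw $y_t$ with mean $(f_t-a_j\chi_t)/(1-p)$.

*The law is correct.* In an accepted sample, the previously unassigned coordinates are uniform and the noise is independent. So the content is uniform and independent of the active set. By (4), the responses are conditionally independent with mean $p(1-2\nu)\chi_t+f_t-a_j\chi_t=f_t$.

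*The secret is not needed.* The mean used at inactive positions depends on $s$ only through the clipped term of (2). Omitting the lags $G$ from that term changes it by $O(dn^{-\beta})$. These means stay bounded away from $\pm1$. With numerical precision $P^{-2}$, the total relative entropy of all approximations is $O(Pd^2n^{-2\beta}+P^{-3})=o(1)$.

*The simulation is efficient.* The sets $t-G$ and $t'-G$ meet for fewer than $d^2$ values of $t'\ne t$, and then in exactly one point. Let $K=\lceil2/\zeta\rceil$. The probability that some visited position has more than $K$ preassigned bits is at most $2P(d^2p)^K=o(1)$. Otherwise, $2^KP$ draws per position suffice, except with probability $o(1)$. If the draws run out, the run outputs a fair sign.

Now run the learner and output $B=\hat\chi_{t^*}\sigma_{t^*}(-1)^{b_{t^*}}$. The bit $b_{t^*}$ was not used in the simulation. On LPN samples, (3) gives $\mathbb EB\ge0.98(1-2\nu)-o(1)$. On uniform samples, $B$ is a fair sign.

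To remove the knowledge of $|s|\bmod4$, guess it uniformly as $r$. Make two independent runs with the same guess. On LPN samples,

$$\mathbb E[B_1B_2]=\mathbb E_{s,r}\big(\mathbb E[B\mid s,r]\big)^2\ge\tfrac14\big(0.98(1-2\nu)-o(1)\big)^2.$$

On uniform samples, $\mathbb E[B_1B_2]=0$. This is a distinguisher of size polynomial in $d$ with constant advantage, contradicting LPN. ∎

**Proof of Theorem 4(b).** Take $n=n_j$ between $K\bar n$ and $2K\bar n$, for a large constant $K$. Suppose the hypothesis of (3) holds. Run the learner on independent test sequences with $M\in[P,2P]$ positions in total, using $f_t^\circ=f_t-\phi_j(u_j(t))$. By Markov's inequality, the event $\mathcal E=\{\sum_t\hat\chi_t\chi_t\ge M/2\}$ has probability at least $0.96$.

Let $Q$ be the law in which scale $j$ is omitted when generating responses. The relative entropy from the true law to $Q$ is $O(Pn^{-\gamma})$, which is at most $n/100$ for large $K$.

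Apply (4) with $G=I_j$. Under $Q$, the secret $s$ is independent of the content and of $\hat\chi$. For $s\ne s'$ with $|s|\equiv|s'|\pmod4$, we have $\chi_t(s)\chi_t(s')=(-1)^{\langle\xi_t,s+s'\rangle}$. These are independent fair signs, because each involves a new content bit. So all such inner products are at most $M/8$, except with probability $2^ne^{-M/128}$.

On that event, suppose $m$ secrets in one residue class satisfy $\mathcal E$. Cauchy–Schwarz gives $(mM/2)^2\le M(mM+m^2M/8)$, so $m\le8$. Hence

$$Q(\mathcal E)\le32\cdot2^{-n}+2^ne^{-M/128}\le2^{-n/2}.$$

By data processing, the relative entropy is at least $(0.48n-1)\log2$, a contradiction. Therefore $\mathcal L-H_\infty>a_j^2/800\asymp P^{-\gamma/(1+\gamma)}$. ∎

**Proof of Theorem 4(c).** This is the standard dimension argument, as in [10, 11]. Let $\Pi$ be the orthogonal projection onto the feature space. Distinct coefficients $\hat f(S)$ are uncorrelated under $w$, so

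$$\mathbb E_w\|f-\Pi f\|_2^2=\sum_S\hat f(S)^2\big(1-\|\Pi x_S\|_2^2\big),\qquad\sum_S\|\Pi x_S\|_2^2\le P^{O(1)}.$$

By Appendix A, the sets $S\subset I_j$ with $n_j/4\le|S|\le3n_j/4$ carry weight $(1-o(1))a_j^2$. Each has $\hat f(S)^2\le16a_j^22^{-n_j/2}$. If $n_j$ is a large enough multiple of $\log P$, the squared error is at least $a_j^2/2$. Apply (1). ∎

## Appendix E. Low-degree estimation beyond the horizon

We prove Theorem 6, dropping the index $j$. Set

$$\eta=\epsilon/100,\qquad D=\lfloor n^\eta\rfloor,\qquad\theta=n^{-1/2+3\eta},\qquad\rho=n^{-1/2+4\eta},\qquad b=2n^{1/2+\eta}.$$

Let $t$ range over training positions, and write $u_t=u_j(t)$ and $F_t=\phi(u_t)$. Condition on all content bits, including those preceding each sequence. Condition also on the template outside $I$ and on $\varsigma=w_I$.

Let $\mathrm{Corr}\le1$ be the largest conditional value of $\mathbb E[gw_A]/(\mathbb Eg^2)^{1/2}$ over polynomials of degree $D$. By Cauchy–Schwarz, it suffices to show that $\mathbb E\,\mathrm{Corr}^2\le n^{-\epsilon/2}$.

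**Reduction to cumulants.** Let $\kappa_B$ be the conditional joint cumulant of $w_A$ and $(F_t)_{t\in B}$, so $\kappa_\emptyset=0$. Following [16],

$$\mathrm{Corr}^2\le\sum_{1\le|B|\le D}2^{|B|}\kappa_B^2. \tag{5}$$

To see this, let the $z_t$ be independent, equal to $0$ with probability $1/2$ and to a fair sign otherwise. Generate $y_t=z_t$ if $z_t\ne0$, and draw $y_t$ with mean $2f_t$ if $z_t=0$. For multilinear $g$, we have $\mathbb E[g(y)z_B]=2^{-|B|}\mathbb E\,\partial_Bg(f)$. The $z_B$ are orthogonal with squared norm $2^{-|B|}$, so

$$\mathbb Eg^2\ge\sum_B2^{-|B|}\big(\mathbb E\,\partial_Bg(f)\big)^2.$$

Since $f_t-F_t$ is constant under the conditioning, the moment–cumulant relation gives $\mathbb E[w_Ag]=\sum_B\kappa_B\,\mathbb E\,\partial_Bg(f)$. Cauchy–Schwarz yields (5).

**Typical content.** Regard the table as a function of $(n-u)/2$ and extend it by zero to $\mathbb Z_{2n}$. Fourier inversion gives

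$$\phi(u)=\sum_\omega\hat\phi(\omega)e^{\mathrm i\omega u},\qquad\sum_\omega|\hat\phi(\omega)|\le\sqrt n,$$

where $\omega$ ranges over multiples of $\pi/(2n)$ in $(-\pi/4,3\pi/4]$. Call $\omega$ *fast* if its distance from $\{0,\pi/2\}$ exceeds $\theta$.

With probability at least $1-1/n$, the following hold for all $B$ with $1\le|B|\le D$.

- **(G1)** $\big|\sum_{l\in I}\prod_{t\in B}x_{t-l}\big|\le n^{1/2+\eta}$.
- **(G2)** For all frequencies $(\omega_t)_{t\in B}$ with at least one fast, put $\Omega_l=\sum_t\omega_tx_{t-l}$. Then both $\prod_{l\in I\setminus A}|\cos\Omega_l|$ and $\prod_{l\in I\setminus A}|\sin\Omega_l|$ are at most $e^{-n^{3\eta}}$.

For (G1), the summands are independent fair signs, since each successive lag involves a new bit. Hoeffding's inequality gives failure probability at most $2e^{-n^{2\eta}/2}$.

For (G2), choose at least $(n-2)/D^2$ lags whose $\Omega_l$ involve disjoint bits. Averaging over the bit that multiplies a fast frequency $\omega$ bounds both $\mathbb E\cos^2\Omega_l$ and $\mathbb E\sin^2\Omega_l$ by $(1+|\cos2\omega|)/2\le e^{-\theta^2}$. Each squared product thus has mean at most $e^{-n^{4\eta}/2}$, and Markov's inequality applies.

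Both bounds survive a union bound over the $e^{O(n^\eta\log n)}$ choices. We assume (G1) and (G2) from now on.

**Removing fast frequencies.** Under the conditioning, $\sigma_t=e^{\mathrm i\pi u_t/2}=\mathrm i^n\varsigma\,x_{t-I}$ is a constant. With this constant, define

$$\tilde F_t=\sum_{|\omega|\le\theta}\big(\hat\phi(\omega)+\sigma_t\hat\phi(\omega+\tfrac\pi2)\big)e^{\mathrm i\omega u_t}.$$

Let $\tilde\kappa_B$ be the cumulant of $w_A$ and $(\tilde F_t)_{t\in B}$ for *unconditioned* uniform $w\in\{\pm1\}^I$.

The conditional law of $w$ has density $1+\varsigma w_I$. Expand any mixed moment of $w_A$ and the $F_t$ in frequencies. By (G2), each exponential containing a fast frequency has expectation at most $2e^{-n^{3\eta}}$ in modulus. The remaining terms form the same moment with $\tilde F_t$ in place of $F_t$. In each of its exponentials, the part $\varsigma w_I$ of the density contributes at most $(D\theta)^{n-2}$, since it produces at least $n-2$ sine factors.

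Corresponding moments therefore differ by at most $3n^{D/2}e^{-n^{3\eta}}$. For $r=|B|$, the absolute coefficients in the moment formula for a cumulant sum to at most $(2r)^{2r}$. Hence

$$|\kappa_B-\tilde\kappa_B|\le e^{-n^{2\eta}}. \tag{6}$$

**Using flatness.** The coefficient of $w_Sx_{t-S}$ in $e^{\mathrm i\omega u_t}$ is $(\mathrm i\sin\omega)^k(\cos\omega)^{n-k}$, where $k=|S|$. Let $\tilde c_{t,k}$ be the corresponding coefficient of $\tilde F_t$. We claim that

$$|\tilde c_{t,k}|\le n^{1/2-\beta}\rho^k\qquad\text{for all }k\ge1. \tag{7}$$

For $k\ge\beta/\eta$, this follows from $|\tilde c_{t,k}|\le\sqrt n\,\theta^k$.

For each of the finitely many smaller $k$, frequencies farther than $\theta$ from $0$ contribute at most $\sqrt n(\cos\theta)^{n-k}$ to $c_k$. The same holds for $c_{n-k}$ and frequencies farther than $\theta$ from $\pi/2$. Therefore $|\tilde c_{t,k}|\le|c_k|+|c_{n-k}|+e^{-n^\eta}$. By flatness this is at most $n^{1/2-\beta-k/2+o(1)}$, which proves (7).

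**Counting connected terms.** By multilinearity,

$$\tilde\kappa_B=\sum_{(S_t)_{t\in B}}\kappa\big(w_A,(w_{S_t})_{t\in B}\big)\prod_{t\in B}\tilde c_{t,|S_t|}\,x_{t-S_t},$$

where every $S_t$ is nonempty. Put $R_l=\{t:l\in S_t\}$ and $K=\sum_t|S_t|$. Let $m$ count the lags $l\notin A$ with $R_l\ne\emptyset$. A nonzero term must satisfy two constraints.

- By the symmetry $w_l\mapsto-w_l$, the size $|R_l|$ is odd for $l\in A$ and even otherwise. Thus $m\le K/2$.
- Form the hypergraph on $B$ and a root vertex whose edges are the nonempty $R_l$, with the root added when $l\in A$. It must be connected, since cumulants of independent groups vanish. Summing edge size minus one gives $K-m\ge r$.

The cumulant and the coefficients depend only on $(R_l)_{l\in A}$ and on the multiset of the other $m$ nonempty sets. List these sets as $R^1,\dots,R^m$, and divide by $m!$ for the ordering. What remains, up to a sign, is

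$$\sum_{\substack{l_1,\dots,l_m\in I\setminus A\\ \text{distinct}}}\ \prod_{i=1}^m\prod_{t\in R^i}x_{t-l_i}.$$

Remove the distinctness constraint by Möbius inversion over partitions of $\{1,\dots,m\}$. A singleton block contributes at most $b$, by (G1). A larger block contributes at most $n\le b^2$. The absolute Möbius coefficients sum to $m!$, so the display is at most $m!\,b^m$ in modulus.

There are at most $(2r)^K$ lists of nonempty subsets of $B$ with total size $K$. Each cumulant of signs is at most $(2r)^{2r}$ in modulus. With (7),

$$|\tilde\kappa_B|\le(2r)^{2r}\,n^{(1/2-\beta)r}\sum_{K\ge r}(2r\rho)^K\,b^{\min(K-r,\,K/2)}.$$

Since $2r\rho b\le4n^{6\eta}$, each term with $K\le2r$ is at most $(4n^{6\eta})^{2r}n^{-r/2}$. Beyond $K=2r$, the terms decay geometrically with ratio $2r\rho\sqrt b=o(1)$. The sum is thus at most $(r+2)(4n^{6\eta})^{2r}n^{-r/2}$. Combining this with (6), for large $n$,

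$$|\kappa_B|\le n^{(15\eta-\beta)|B|}.$$

**Conclusion.** There are at most $P^r$ sets $B$ of size $r$. On the event (G1)–(G2), inequality (5) gives

$$\mathrm{Corr}^2\le\sum_{r\ge1}\big(2Pn^{30\eta-2\beta}\big)^r\le4n^{-0.7\epsilon}.$$

The exceptional event has probability at most $1/n$. Hence $\mathbb E\,\mathrm{Corr}^2\le n^{-\epsilon/2}$ for large $n$. ∎
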